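\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\Nest}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Proximal Methods with Fixed Relative Error\\ for Monotone Vector Fields on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, a zero of a maximal monotone operator can be computed from proximal steps with any fixed relative error $\sigma<1$, and $\mathcal O(\epsilon^{-2})$ steps give a residual below $\epsilon$. The usual proof projects onto a half-space, which on a Hadamard manifold need not be convex. We show that every $\sigma<1$ is nevertheless admissible for monotone vector fields on every Hadamard manifold. A nested method that uses only geodesic interpolation converges to a zero, and its complexity is polynomial in $1/\epsilon$, independently of curvature and dimension. We also show that the degree of this polynomial must tend to infinity as $\sigma\to1$. Already on positive definite matrices, no deterministic or randomized method has a degree below $\pi/(2\arccos\sigma)$, although every step reveals an exact value of the field. In particular, the Euclidean bound cannot be recovered when $\sigma>1/\sqrt2$.
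\end{abstract}

\section{Introduction}

Given a monotone, possibly set-valued, vector field $A$ on a finite-dimensional Hadamard manifold $\M$, we study the problem
\begin{equation}\label{eq:problem}
\text{find } p\in\M \text{ such that } 0\in A(p),
\end{equation}
whose solution set is denoted by $S^*$. Geodesically convex minimization is the case $A=\partial f$. Convex--concave saddle problems and monotone variational inequalities also have this form.

Fix $\mu>0$. The proximal point method \cite{Rock,FO,LLM} moves from $p$ to the point $q$ with $\mu\log_qp\in A(q)$. An inner solver finds this point only approximately. With a relative tolerance $\sigma\in[0,1)$, it returns a pair $(q,v)$ such that
\begin{equation}\label{eq:oracle}
v\in A(q),\qquad \|v-\mu\log_qp\|\le\sigma\mu\,d(p,q).
\end{equation}
We call this an \emph{oracle call} at $p$. Any pair satisfying \eqref{eq:oracle} may be returned.

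For fixed $\sigma$, taking $q$ as the next iterate can lead to divergence \cite{GIS}. In Hilbert spaces, Solodov and Svaiter \cite{SS} restored convergence for every $\sigma<1$ by projecting $p$ onto
\[
\mathcal S_{q,v}:=\{x:\langle v,\log_qx\rangle\le0\}\supset S^*.
\]
Hybrid methods of this kind reach $\|v\|\le\epsilon$ in $\mathcal O((\mu R/\epsilon)^2)$ calls, where $R$ bounds the initial distance to $S^*$ \cite{MS}. The tolerance affects only the constant.

On Hadamard manifolds, the inexact methods for \eqref{eq:problem} in \cite{TH,WLLY,BFP} use tolerances that tend to zero. Two recent papers, both on minimization, allow a fixed tolerance. D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon \cite{DFLU} project onto horospheres, which requires Busemann subgradients. Louzeiro, Serra and Vieira \cite{LSV}, whose work is our starting point, project onto $\mathcal S_{q,v}$ and obtain the Euclidean complexity whenever this set is convex. They prove convexity on surfaces and in constant curvature, and observe that no other Hadamard manifold has all these sets convex. They leave open the treatment of other manifolds, notably the symmetric positive definite (SPD) matrices.

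We ask which parts of the Solodov--Svaiter theory hold without this convexity. Convergence and polynomial complexity do, but the Euclidean exponent does not.

\begin{enumerate}[(i)]
\item \textbf{Nested Inexact Proximal Point Method (NIPPM).} For every $\sigma<1$ and every Hadamard manifold, we construct a sequence converging to a solution of \eqref{eq:problem} (Theorem~\ref{thm:conv}). A residual $\|v\|\le\epsilon$ is found within $C(\mu R/\epsilon)^{\beta}$ calls, where $C$ and $\beta$ depend only on $\sigma$ (Theorem~\ref{thm:upper}). The method uses no projection, no parallel transport and no lower bound on the curvature. Under a local error bound, its basic step converges linearly (Theorem~\ref{thm:rate}).

\item \textbf{A lower bound for all methods.} On SPD matrices, any bound of this form must have $\beta\ge\pi/(2\arccos\sigma)$ (Theorem~\ref{thm:lower}). This applies to randomized methods that query arbitrary points and make arbitrary use of the exact vectors $v$.
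\end{enumerate}

Let $\beta^*(\sigma)$ be the infimum of the exponents $\beta$ for which some method, on all Hadamard manifolds and for all $\epsilon\le\mu R$, finds a residual at most $\epsilon$ with probability at least $2/3$ within $C(\sigma,\beta)(\mu R/\epsilon)^\beta$ calls. Our results give
\begin{equation}\label{eq:main}
\frac{\pi}{2\arccos\sigma}\le\beta^*(\sigma)\le\frac{6}{1-\sigma^2}\quad(0<\sigma<1),
\qquad \lim_{\sigma\to0}\beta^*(\sigma)=1 .
\end{equation}
We do not determine $\beta^*(\sigma)$ exactly.

Several ingredients have precedents. The upper bound rests on a standard weighted quadrilateral inequality (cf.\ \cite{Sturm}), and it distributes work among levels in a manner resembling Smolyak's construction \cite{Smolyak}. The lower bound uses a chain of subspaces in the tradition of \cite{NY}, with a symbol suggested by Bode's relation between gain and phase \cite{Bode}. For Euclidean lower bounds with relative gradient errors, see \cite{VG}. Hiding information in hyperbolic directions, by counting and by small bump perturbations, is an idea of Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB}.

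Section~\ref{sec:prelim} collects comparison inequalities and facts on resolvents. Section~\ref{sec:method} presents and analyzes NIPPM. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains a Euclidean construction needed in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds}

For $t\in[0,1]$, write $[x,y]_t:=\exp_x(t\log_xy)$. The following inequalities hold for all $x,y,z\in\M$ (see, e.g., \cite{Bacak,LLM}):
\begin{gather}
\|\log_xy-\log_xz\|^2=d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle\le d^2(y,z),\label{eq:cos}\\
d^2([x,y]_t,z)\le(1-t)\,d^2(x,z)+t\,d^2(y,z)-t(1-t)\,d^2(x,y).\label{eq:cn}
\end{gather}
Metric projections onto closed convex sets are nonexpansive.

\begin{lemma}\label{lem:quad}
If $s_1,s_2,t_1,t_2\ge0$ and $s_1+s_2=t_1+t_2>0$, then, for all points of $\M$,
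\begin{equation}\label{eq:quad}
s_1s_2\,d^2(x_1,x_2)+t_1t_2\,d^2(y_1,y_2)\le\sum_{i,j=1}^2s_it_j\,d^2(x_i,y_j).
\end{equation}
Moreover,
\begin{equation}\label{eq:pair}
\langle\log_xx',\log_xy\rangle+\langle\log_yy',\log_yx\rangle\ge\tfrac12\bigl(d^2(x,y)-d^2(x',y')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Normalize the common sum to $1$ and apply \eqref{eq:cn} in each argument of $d^2([x_1,x_2]_{s_2},[y_1,y_2]_{t_2})\ge0$. This gives \eqref{eq:quad}. By \eqref{eq:cos}, twice the left side of \eqref{eq:pair} is at least
\[
2d^2(x,y)+d^2(x,x')+d^2(y,y')-d^2(x',y)-d^2(x,y').
\]
Now use \eqref{eq:quad} with unit weights for the pairs $(x',y)$ and $(x,y')$.
\end{proof}

\subsection{Monotone vector fields and resolvents}

A field $A$, with $A(x)\subset T_x\M$, is \emph{monotone} if
\[
\langle v,\log_xy\rangle+\langle w,\log_yx\rangle\le0\qquad\text{for all }v\in A(x),\ w\in A(y).
\]
It is \emph{strongly monotone} with modulus $m>0$ if the right side can be replaced by $-m\,d^2(x,y)$. The following is assumed throughout.

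\begin{assumption}\label{ass}
The field $A$ is monotone, $S^*\ne\emptyset$, and for all $\lambda>0$ and $p\in\M$ there is a point $y=:J_\lambda p$ with $\lambda^{-1}\log_yp\in A(y)$.
\end{assumption}

The last condition says that the exact proximal method is well defined. It holds for every maximal monotone field with domain $\M$, in particular for continuous monotone fields and for subdifferentials of real-valued convex functions \cite{LLM}. We write $\Delta(p):=\dist(p,S^*)$.

\begin{lemma}\label{lem:res}
Let $\lambda>0$ and $p\in\M$.
\begin{enumerate}[(i)]
\item $J_\lambda$ is single-valued and nonexpansive, and its fixed point set is $S^*$.
\item $J_\lambda p=J_{(1-a)\lambda}\bigl([p,J_\lambda p]_a\bigr)$ for $a\in[0,1)$.
\item $d(p,J_\lambda p)$ is nondecreasing in $\lambda$ and at most $\Delta(p)$.
\item $\Delta(J_\lambda p)\to0$ as $\lambda\to\infty$, uniformly for $p$ in bounded sets.
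\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=J_\lambda p$. Item (i) follows from monotonicity and \eqref{eq:pair}. Item (ii) follows from $\log_y[p,y]_a=(1-a)\log_yp$.

For (iii), let $\lambda'>\lambda$ and $y'=J_{\lambda'}p$. Monotonicity and \eqref{eq:cos} give
\[
(1/\lambda-1/\lambda')\bigl(d^2(p,y)-d^2(p,y')\bigr)\le0.
\]
For $z\in S^*$ we have $\langle\log_yp,\log_yz\rangle\le0$, so $d(p,y)\le d(p,z)$ by \eqref{eq:cos}.

For (iv), let $\lambda_k\to\infty$, let $\{p_k\}$ be bounded, and put $y_k=J_{\lambda_k}p_k$. By (i)--(iii), $\{y_k\}$ is bounded and $d(y_k,J_1y_k)\le d(p_k,y_k)/\lambda_k\to0$ once $\lambda_k\ge1$. Hence all its cluster points lie in $S^*$.
\end{proof}

\section{Nested Inexact Proximal Point Method}\label{sec:method}

We first explain why we do not look for a substitute for the projection step.

\begin{remark}
Let $\sigma>0$ and $\M=\mathbb H^2\times\R$, which is the manifold of $2\times2$ SPD matrices up to scaling. Take $o\in\mathbb H^2$ and a unit vector $e$ at $o$. Let $x_\pm$ lie at distance $r$ from $o$, at angles $\pm\pi/3$ from $e$. Their midpoint is $\exp_o(se)$, where $\tanh s=\frac12\tanh r$. Put
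\[
h=2s/\sigma,\qquad q=(o,0),\qquad p=(\exp_o(se),h),\qquad v=\mu(-se,h).
\]
The inequality in \eqref{eq:oracle} holds, and $\langle v,\log_q(x_\pm,h)\rangle=\mu(h^2-sr/2)<0$ for large $r$. So $p$ is the midpoint of two points of $\mathcal S_{q,v}$. Every move from $p$ increases the distance to one of them.
\end{remark}

Our method instead converts approximations of one resolvent into approximations of a resolvent with a larger parameter. The difficulty is to repeat this indefinitely while keeping the relative error bounded away from $1$.

Put $\gamma:=1-\sigma^2$. Choose an integer $c\ge1$ and a number $g\in(0,\gamma)$, and define
\begin{equation}\label{eq:param}
\kappa:=(c+1)^{-1/c},\qquad a:=g\kappa(1-\kappa^c),\qquad
\delta_s:=\frac{\kappa(1-\kappa^c)}{1-\kappa^{s+c}},\qquad
\lambda_j:=\frac{1}{\mu(1-a)^{j}}.
\end{equation}
For $s\ge1$ we have $a<\delta_s\le\delta_1<1$. The simplest choice is $c=1$, for which $\kappa=1/2$ and $a=g/4$. The next procedure approximates $J_{\lambda_j}p$, and the index $s$ measures the effort spent.

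\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] The input is $p\in\M$ and integers $j,s\ge0$. If $s=0$, \textbf{return} $p$.
\item[Step 1.] If $j=0$, call the oracle at $p$, obtain $(q,v)$, and \textbf{return} $[p,q]_\gamma$.
\item[Step 2.] Compute, in this order,
\[
m:=\Nest(j,s-1,p),\qquad x:=[p,m]_{\delta_s},\qquad u:=\Nest(j-1,s+c,x).
\]
\item[Step 3.] \textbf{Return} $[x,u]_{(1-\delta_s)/(1-a)}$.
\end{description}
\caption{Nested proximal step $\Nest(j,s,p)$}\label{alg:step}
\end{footnotesize}
\end{algorithm}

The notation $\Nest(j,s,p)$ stands for the output of a particular run. All estimates below hold for all admissible answers of the oracle. We begin with Step~1.

\begin{lemma}\label{lem:base}
If $(q,v)$ satisfies \eqref{eq:oracle} and $y=J_{1/\mu}p$, then
\[
d([p,q]_\gamma,y)\le\sigma\,d(p,y),\qquad \|v\|\le\frac{1+\sigma}{1-\sigma}\,\mu\,d(p,y).
\]
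\end{lemma}

\begin{proof}
By two applications of \eqref{eq:cos}, and then by monotonicity,
\[
\mu\,d^2(q,y)\le\mu\langle\log_qp,\log_qy\rangle+\mu\langle\log_yp,\log_yq\rangle\le\langle\mu\log_qp-v,\log_qy\rangle .
\]
Hence $d(q,y)\le\sigma d(p,q)$, and \eqref{eq:cn} gives
\[
d^2([p,q]_\gamma,y)\le\sigma^2d^2(p,y)+\gamma\,d^2(q,y)-\gamma\sigma^2d^2(p,q)\le\sigma^2d^2(p,y).
\]
The second claim follows from $(1-\sigma)d(p,q)\le d(p,y)$ and $\|v\|\le(1+\sigma)\mu\,d(p,q)$.
\end{proof}

The main estimate concerns Steps 2 and 3. It bounds the new squared relative error by a convex combination of the two old ones, although $u$ approximates a different resolvent at a different point.

\begin{lemma}\label{lem:comp}
Let $\lambda>0$, $0<a<\bar g\le1$, $\delta:=a/\bar g$ and $e\in\R$. Given $p,m,u\in\M$, put
\[
x:=[p,m]_\delta,\qquad m^+:=[x,u]_{(1-\delta)/(1-a)},\qquad Y:=J_\lambda p,\qquad y:=J_{(1-a)\lambda}x .
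\]
If $d^2(u,y)\le(1-\bar g)\,d^2(x,y)-(1-a)^2e$, then
\[
d^2(m^+,Y)\le\delta\,d^2(m,Y)+(1-\delta)\bigl[(1-\bar g)\,d^2(p,Y)-e\bigr].
\]
\end{lemma}

\begin{proof}
Note that $\delta-a=\delta(1-\bar g)\ge0$. Apply \eqref{eq:quad} to the pair $(y,x)$ with weights $(1,\delta-a)$ and the pair $(Y,u)$ with weights $(1-a,\delta)$:
\begin{align*}
(\delta-a)\,d^2(x,y)+\delta(1-a)\,d^2(u,Y)\le{}&(1-a)\,d^2(y,Y)+\delta\,d^2(u,y)\\
&+(\delta-a)(1-a)\,d^2(x,Y)+\delta(\delta-a)\,d^2(x,u).
\end{align*}
When the hypothesis is inserted, the terms in $d^2(x,y)$ cancel. Put $b:=(1-\delta)/(1-a)$, so that $1-b=(\delta-a)/(1-a)$. Division by $\delta(1-a)$ gives
\begin{equation}\label{eq:c1}
d^2(u,Y)-(1-b)\,d^2(x,u)\le\delta^{-1}d^2(y,Y)+(1-\bar g)\,d^2(x,Y)-(1-a)e .
\end{equation}
By Lemma~\ref{lem:res}(i),(ii) and \eqref{eq:cn},
\[
d^2(y,Y)\le d^2(x,[p,Y]_a)\le(1-a)\,d^2(x,p)+a\,d^2(x,Y)-a(1-a)\,d^2(p,Y).
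\]
Since $a/\delta=\bar g$, the right side of \eqref{eq:c1} is therefore at most
\[
d^2(x,Y)+(1-a)\bigl[\delta^{-1}d^2(x,p)-\bar g\,d^2(p,Y)-e\bigr].
\]
Applying \eqref{eq:cn} to $m^+=[x,u]_b$, we obtain
\begin{align*}
d^2(m^+,Y)&\le(1-b)\,d^2(x,Y)+b\bigl[d^2(u,Y)-(1-b)\,d^2(x,u)\bigr]\\
&\le d^2(x,Y)+\frac{1-\delta}{\delta}\,d^2(x,p)-(1-\delta)\bigl[\bar g\,d^2(p,Y)+e\bigr].
\end{align*}
Finally, $d(x,p)=\delta\,d(p,m)$. So \eqref{eq:cn}, applied to $x=[p,m]_\delta$, bounds the sum of the first two terms by $(1-\delta)\,d^2(p,Y)+\delta\,d^2(m,Y)$.
\end{proof}

\begin{proposition}\label{prop:inv}
Let $B:=(c+1)^{c+1}/c^c$. A run of $\Nest(j,s,p)$ makes at most $B^j(1+1/c)^s$ oracle calls. Suppose that $\rho\ge0$ satisfies $\mu\,d(z,J_{1/\mu}z)\ge\rho$ at every point $z$ queried during the run. Then, with $Y=J_{\lambda_j}p$,
\begin{equation}\label{eq:inv}
d^2(\Nest(j,s,p),Y)\le d^2(p,Y)-(1-\kappa^s)\bigl[g\,d^2(p,Y)+(\gamma-g)\lambda_j^2\rho^2\bigr].
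\end{equation}
\end{proposition}

\begin{proof}
We use induction on $j$ and, for fixed $j$, on $s$. Denote the bracket in \eqref{eq:inv} by $E\ge0$. The case $s=0$ is trivial. If $j=0$ and $s\ge1$, there is one call and $E\le\gamma\,d^2(p,Y)$, so \eqref{eq:inv} follows from Lemma~\ref{lem:base}.

Let $j,s\ge1$. Since $(1+1/c)^c=B/(c+1)$, the number of calls is at most
\[
B^j(1+1/c)^{s-1}+B^{j-1}(1+1/c)^{s+c}=B^j(1+1/c)^s .
\]
The induction hypothesis for $u$ is the hypothesis of Lemma~\ref{lem:comp} with
\[
\lambda=\lambda_j,\qquad \bar g=(1-\kappa^{s+c})g,\qquad e=(1-\kappa^{s+c})(\gamma-g)\lambda_j^2\rho^2,
\]
and for these values $a/\bar g=\delta_s$. That lemma and the induction hypothesis for $m$ give
\[
d^2(\Nest(j,s,p),Y)\le d^2(p,Y)-\bigl[1-\delta_s\kappa^{s-1}-(1-\delta_s)\kappa^{s+c}\bigr]E .
\]
It remains to check that $\delta_s\kappa^{s-1}+(1-\delta_s)\kappa^{s+c}\le\kappa^s$. This is equivalent to $\delta_s(1-\kappa^{c+1})\le\kappa(1-\kappa^c)$, that is, to $\delta_s\le\delta_1$.
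\end{proof}

Write $\Nest_k(p):=\Nest(k,1,p)$ and $r_k(p):=d(p,J_{\lambda_k}p)$. Taking $\rho=0$ in \eqref{eq:inv}, we find
\begin{equation}\label{eq:tau}
d(\Nest_k(p),J_{\lambda_k}p)\le\tau\,r_k(p),\qquad \tau:=\sqrt{1-(1-\kappa)g}<1 .
\end{equation}
Thus the relative error is bounded independently of $k$, while $\lambda_k$ grows geometrically.

To keep the iterates from drifting along $S^*$, the full method stores a list of points and deletes an entry only when it, or an earlier entry, fails a test. Below, $\Nest_k^\ell$ denotes $\ell$ successive applications of $\Nest_k$.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take $p_0\in\M$ and an integer $\ell$ with $\tau^\ell\le(1-\tau)/16$. Start with the one-element list $z_0:=p_0$ and with $k=0$.
\item[Step 1.] For every $z_i$ in the list, compute $t_i:=d(z_i,\Nest_k(z_i))$. Let $i_k$ be the largest index in the list such that $t_i\le t_{i-1}/2$ for all $1\le i\le i_k$.
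\item[Step 2.] Put $p_k:=z_{i_k}$. Delete all entries after $z_{i_k}$ and append $z_{i_k+1}:=\Nest_k^\ell(p_k)$.
\item[Step 3.] Increase $k$ by one and go to \textbf{Step 1}.
\end{description}
\caption{Nested Inexact Proximal Point Method (NIPPM)}\label{alg:main}
\end{footnotesize}
\end{algorithm}

\subsection{Asymptotic Convergence Analysis for Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:conv}
For every Hadamard manifold and every $\sigma\in[0,1)$, the sequence $\{p_k\}$ of Algorithm~\ref{alg:main} converges to a point of $S^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:tau} and Lemma~\ref{lem:res}(iii),
\begin{equation}\label{eq:f1}
(1-\tau)\,r_k(z)\le d(z,\Nest_k(z))\le2r_k(z)\le2\Delta(z).
\end{equation}
As $r_k$ is $2$-Lipschitz, we get $r_k(\Nest_k(z))\le5r_k(z)$, and hence
\begin{equation}\label{eq:f2}
d(z,\Nest_k^l(z))\le5^l\,r_k(z)\qquad(l\ge1).
\end{equation}
Also, $\Delta(\Nest_k(z))\le\tau\Delta(z)+\Delta(J_{\lambda_k}z)$ and $r_k(z)\ge\Delta(z)-\Delta(J_{\lambda_k}z)$. By \eqref{eq:f2} and Lemma~\ref{lem:res}(iv), it follows that for fixed $z$, uniformly in the answers of the oracle,
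\begin{equation}\label{eq:f3}
\lim_{k\to\infty}r_k(z)=\Delta(z),\qquad \limsup_{k\to\infty}\Delta(\Nest_k^\ell(z))\le\tau^\ell\Delta(z).
\end{equation}
Observe that at all times each entry $z_{i+1}$ of the list has been computed from the current $z_i$.

We first show by induction on $i$ that $i_k\ge i$ for all large $k$. This is trivial for $i=0$. If it holds for $i$, then $z_0,\dots,z_i$ eventually stop changing. Consider the final value of $z_i$. If $\Delta(z_i)=0$, then $z_{i+1}=z_i$ and $t_{i+1}=0$, so eventually $i_k\ge i+1$. If $\Delta(z_i)>0$, then by \eqref{eq:f1} and \eqref{eq:f3}, for all large $k$,
\[
t_i\ge\tfrac12(1-\tau)\Delta(z_i),\qquad \Delta(\Nest_k^\ell(z_i))\le\tfrac18(1-\tau)\Delta(z_i).
\]
If $i_k=i$ for one such $k$, the new entry satisfies $t_{i+1}\le2\Delta(z_{i+1})\le t_i/2$ at every later iteration. This completes the induction. Let $\bar z_i$ be the final value of $z_i$.

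Put $R=\Delta(p_0)$. At iteration $k$, Step~1 and \eqref{eq:f1} give
\begin{equation}\label{eq:f4}
r_k(z_i)\le\frac{2^{-i}t_0}{1-\tau}\le\frac{2^{1-i}R}{1-\tau}\qquad(i\le i_k).
\end{equation}
For $i<i_k$, the entry $z_{i+1}$ was computed at some iteration $k'<k$. So \eqref{eq:f2} and Lemma~\ref{lem:res}(iii) yield $d(z_i,z_{i+1})\le5^\ell r_{k'}(z_i)\le5^\ell r_k(z_i)$. Summing along the list, we obtain
\[
d(\bar z_i,p_k)\le\frac{5^\ell\,2^{2-i}R}{1-\tau}\qquad\text{for all large }k .
\]
Thus $\{p_k\}$ is a Cauchy sequence, and $\{\bar z_i\}$ has the same limit. By \eqref{eq:f3} and \eqref{eq:f4}, $\Delta(\bar z_i)\to0$. Since $S^*$ is closed, it contains the limit.
\end{proof}

\subsection{Iteration Complexity Bounds for Algorithm~\ref{alg:main}}

The term containing $\rho$ in \eqref{eq:inv} forces some oracle call to have a small residual. Define
\[
\beta:=\frac{\log B}{-\log(1-a)},\qquad C_0:=\frac{1+\sigma}{(1-\sigma)\sqrt{(1-\kappa)(\gamma-g)}} .
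\]

\begin{theorem}\label{thm:upper}
Let $R\ge\Delta(p_0)$. The run $\Nest_k(p_0)$ makes at most $2B^k$ oracle calls, and one of them returns $v\in A(q)$ with
\begin{equation}\label{eq:resid}
\|v\|\le C_0\,\mu R\,(1-a)^k .
\end{equation}
Hence, for $0<\epsilon\le\mu R$, the runs $\Nest_0(p_0),\Nest_1(p_0),\dots$ find a pair with $\|v\|\le\epsilon$ within
\[
3B\,(C_0\mu R/\epsilon)^{\beta}
\]
calls. Algorithm~\ref{alg:main} obeys the same bound up to a factor $\mathcal O(1+\log(\mu R/\epsilon))$. All constants depend only on $\sigma$, $c$ and $g$.
\end{theorem}

\begin{proof}
The run makes at least one call and, by Proposition~\ref{prop:inv}, at most $2B^k$. Let $\rho$ be the least value of $\mu\,d(z,J_{1/\mu}z)$ over the queried points. The left side of \eqref{eq:inv} is nonnegative, so
\[
(1-\kappa)(\gamma-g)\lambda_k^2\rho^2\le r_k^2(p_0)\le R^2 .
\]
Lemma~\ref{lem:base} now gives \eqref{eq:resid}.

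Let $L$ be the least $k$ for which the right side of \eqref{eq:resid} is at most $\epsilon$. Then $B^{L-1}\le(C_0\mu R/\epsilon)^\beta$. Since $B\ge4$, the runs with $k\le L$ make at most $3B^L$ calls in total. Iteration $k$ of Algorithm~\ref{alg:main} consists of at most $k+1+\ell$ runs of $\Nest_k$, one of them at $p_0$, which proves the last claim.
\end{proof}

\begin{corollary}\label{cor:upper}
We have $\beta^*(\sigma)\le6/(1-\sigma^2)$ and $\limsup_{\sigma\to0}\beta^*(\sigma)\le1$.
\end{corollary}

\begin{proof}
For $c=1$ and $g=15\gamma/16$, we have $\beta\le(\log4)/a=64\log4/(15\gamma)<6/\gamma$.

In general $a=gB^{-1/c}$. Fix a large $c$, and let $\sigma\to0$ and $g\to1$. Then $1-a\to1-B^{-1/c}\le(\log B)/c$, so the limit of $\beta$ is at most $\log B/\log(c/\log B)$. This tends to $1$ as $c\to\infty$, because $c+1\le B\le e(c+1)$.
\end{proof}

\begin{remark}
The criterion of \cite{SS,LSV} also accepts pairs with $\|v-\mu\log_qp\|\le\sigma\|v\|$. Squaring shows that this is \eqref{eq:oracle} with $\mu/\gamma$ in place of $\mu$. Under that criterion, therefore, \eqref{eq:oracle} holds with parameter $\omega\mu/\gamma$ for some $\omega\in\{\gamma,1\}$. Put $y=J_{\gamma/\mu}p$, $r=d(p,q)$, $s=d(q,y)$ and $D=d(p,y)$. Monotonicity and \eqref{eq:cos} give
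\[
\omega(r^2+s^2-D^2)+(D^2+s^2-r^2)\le2\omega\sigma rs\le\omega(\sigma^2r^2+s^2),
\]
whence $s^2\le(1-\gamma^2)r^2$. Also $\|v\|\le\mu r/(1-\sigma)$. So the results of this section hold for that criterion too, with $\lambda_0=\gamma/\mu$, with $\gamma^2$ in place of $\gamma$ in the algorithm, and with other constants.
\end{remark}

\begin{remark}
The complexity proof is purely metric. Let $T_0$ be a nonexpansive self-map of a complete $\mathrm{CAT}(0)$ space, with a fixed point within distance $R$ of $p_0$. Let $T_jp$ be the fixed point of the contraction $y\mapsto T_{j-1}([p,y]_a)$. These maps are nonexpansive, satisfy the analogue of Lemma~\ref{lem:res}(ii), and obey $d(p_0,T_jp_0)\le2R$. Hence, if Step~1 of Algorithm~\ref{alg:step} returns any $q$ with $d(q,T_0p)\le\sigma d(p,T_0p)$, then one of the first $\mathcal O((R/\epsilon)^\beta)$ queried points has $d(p,T_0p)\le\epsilon$.
\end{remark}

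\subsection{Convergence Rate for Algorithm~\ref{alg:step}}

Under an error bound, a fixed depth suffices and no list is needed. The solution need not be unique.

\begin{theorem}\label{thm:rate}
Suppose there are $b,\epsilon_0>0$ such that $\Delta(q)\le b\|v\|$ whenever $v\in A(q)$ and $\|v\|\le\epsilon_0$. Choose $j$ with $\lambda_j\ge\max\{2b/(1-\tau),\,\Delta(p_0)/\epsilon_0\}$, and let $p_{k+1}=\Nest_j(p_k)$. Then
\[
\Delta(p_{k+1})\le\frac{1+\tau}2\,\Delta(p_k)\qquad\text{for all }k,
\]
and $\{p_k\}$ converges $R$-linearly to a point of $S^*$.
\end{theorem}

\begin{proof}
Assume inductively that $\Delta(p_k)\le\Delta(p_0)$. The set $A(J_{\lambda_j}p_k)$ contains a vector of norm $r_j(p_k)/\lambda_j\le\Delta(p_k)/\lambda_j\le\epsilon_0$. Hence $\Delta(J_{\lambda_j}p_k)\le\frac12(1-\tau)\Delta(p_k)$, and \eqref{eq:tau} gives the inequality. Convergence follows from $d(p_k,p_{k+1})\le2\Delta(p_k)$.
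\end{proof}

\section{Lower Complexity Bound on Positive Definite Matrices}\label{sec:lower}

Let $\mathbb P_{2n}$ be the manifold of SPD matrices of order $2n$, with the affine-invariant metric $\langle X,Y\rangle_P=\frac12\operatorname{tr}(P^{-1}XP^{-1}Y)$. The factor $\frac12$ is only a convenient normalization. A \emph{method} chooses each query, and finally an output point, as an arbitrary function of the earlier answers and of a random seed.

\begin{theorem}\label{thm:lower}
Let $\sigma\in(0,1)$ and $\frac2\pi\arccos\sigma<\alpha<1$. There is $c_1=c_1(\sigma,\alpha)>0$ with the following property. For all $\mu>0$ and $N\ge1$ there are $n\in\mathbb N$, $\bar R>0$ and a finite family of continuous, strongly monotone vector fields on $\mathbb P_{2n}$, each with an oracle satisfying \eqref{eq:oracle}, such that:
\begin{enumerate}[(i)]
\item each field has its zero within distance $\bar R$ of the identity;
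\item for every method making $N$ calls, there is a field $A$ in the family for which the output $p$ satisfies
\[
\|A(p)\|\ge c_1\,\mu\bar R\,N^{-\alpha}
\]
with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The proof starts from the following Euclidean statement, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chain}
For $\sigma$ and $\alpha$ as above, there are $\sigma'\in(0,\sigma)$ and $c_0>0$ with the following property. For every $N\ge2$ there are $n$, index sets $\emptyset=I_0\subset I_1\subset\dots\subset I_N$ with corresponding coordinate subspaces $V_k\subset\R^n$, and a strict contraction $F\colon\R^n\to\R^n$ with bounded range and with a fixed point of norm at most $1$, such that
\begin{equation}\label{eq:chain}
\|x-F(x)\|\ge c_0N^{-\alpha},\qquad \dist(F(x),V_{k+1})\le\sigma'\|x-F(x)\|
\end{equation}
for all $0\le k<N$ and $x\in V_k$.
\end{lemma}

In $\R^n$ this gives no lower bound for the oracle \eqref{eq:oracle}, because the exact vector $v$ lets a method leave $V_{k+1}$. We therefore place each coordinate axis along a secret line in its own hyperbolic plane. A method cannot travel far along such a line unless it knows the direction to exponential precision.

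\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:chain} with $N+1$ in place of $N$. Put $\M=\mathbb P_{2n}$, denote the identity by $o$, and set
\[
t:=\frac{\sigma-\sigma'}7,\qquad \nu:=\frac{\gamma\mu t}{1-t}.
\]
Let $R$ be a large parameter and $W:=\lceil e^{\sqrt R}\rceil$. The symbols $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $\sigma,\alpha,\mu,N$ fixed. They are uniform in the points and fields considered.

\medskip\noindent\textit{Step 1: hidden flats.}
The block diagonal matrices with $2\times2$ blocks of determinant one form a closed convex submanifold of $\M$. It is isometric to $(\mathbb H^2)^n$, each factor having curvature $-1$. Let $(p^1,\dots,p^n)$ denote the metric projection of $p\in\M$ onto it.

Let $\eta_1,\dots,\eta_W$ be unit-speed geodesic lines in $\mathbb H^2$ that pass through the base point at time $0$, at consecutive angles $\pi/W$. Write the projection of $x\in\mathbb H^2$ onto the $l$-th line as $\eta_l(\xi_l(x))$. If $x$ lies at distance $r$ from the base point and at angle $\varphi\in[0,\pi/2]$ from this line, then $\tanh|\xi_l(x)|=\tanh r\cos\varphi$. Thus $|\xi_l(x)|\le\log\cot(\varphi/2)\le\log(2/\varphi)$. At most one line has $\varphi<\pi/(2W)$, so
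\begin{equation}\label{eq:one}
\text{for each }x\in\mathbb H^2,\text{ at most one index $l$ has }|\xi_l(x)|>\log(2W).
\end{equation}

For $w\in\{1,\dots,W\}^n$, define
\[
\iota_w(x):=\bigl(\eta_{w_i}(x_i)\bigr)_{i\le n},\qquad \xi_w(p):=\bigl(\xi_{w_i}(p^i)\bigr)_{i\le n}.
\]
Then $\iota_w\colon\R^n\to\M$ is an isometric embedding, $\xi_w\colon\M\to\R^n$ is nonexpansive, and $\xi_w\circ\iota_w$ is the identity. Put
\[
F_R(x):=R\,F(x/R),\qquad T_w:=\iota_w\circ F_R\circ\xi_w,\qquad A^0_w(p):=-\nu\log_p(T_wp).
\]
The map $T_w$ has the contraction constant of $F$. By \eqref{eq:pair}, $A_w^0$ is strongly monotone with a modulus $m>0$ independent of $R$ and $w$. It vanishes at the fixed point of $T_w$, which lies within distance $R$ of $o$. Since $F$ has bounded range, \eqref{eq:cos} gives
\begin{equation}\label{eq:ball}
\|A_w^0(p)+\nu\log_po\|\le C_1R\qquad\text{for all }p\in\M,
\end{equation}
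with $C_1$ independent of $R$ and $w$.

\medskip\noindent\textit{Step 2: rounding the fields.}
Let $Z$ be a maximal $R^{-1}$-separated subset of $\M$. For $q\in Z$, let $G_q$ be a maximal $R^{-2}$-separated subset of the ball of radius $C_1R$ about $-\nu\log_qo$ in $T_q\M$. These sets do not depend on $w$. For large $R$ we have $|G_q|\le R^{C_2}$, where $C_2=4\dim\M$.

By \eqref{eq:ball}, there are vectors $e_{w,q}$ of norm at most $R^{-2}$ with $A_w^0(q)+e_{w,q}\in G_q$. Let $\Gamma_{q}^{p}$ denote parallel transport along the geodesic from $q$ to $p$, and define
\[
A_w(p):=A_w^0(p)+\sum_{q\in Z}\max\{0,\,1-2R\,d(p,q)\}\;\Gamma_q^p\,e_{w,q}.
\]
At most one term of the sum is nonzero at any point. The sum is continuous and has norm at most $R^{-2}$. As $\M$ is homogeneous, the covariant derivative of $p\mapsto\Gamma_q^pe$ is $\mathcal O(\|e\|)$ on the unit ball about $q$. So the sum is $\mathcal O(1/R)$-Lipschitz with respect to parallel transport.

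For large $R$, therefore, $A_w$ is strongly monotone with modulus $m/2$. It has a unique zero \cite{LLM}, which lies within $2/(mR^2)$ of the zero of $A^0_w$. This proves (i) with $\bar R:=2R$. By construction,
\begin{equation}\label{eq:grid}
A_w(q)\in G_q\qquad\text{for all }q\in Z .
\end{equation}

\medskip\noindent\textit{Step 3: the oracle.}
For $0\le k\le N$, call a point $p$ \emph{$k$-blind} for $w$ if $|\xi_w(p)_i|\le\log(2W)$ for all $i\notin I_k$. Let $p$ be such a point, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Put
\[
x:=\Pi_k\,\xi_w(p),\qquad y:=\iota_w\bigl(\Pi_{k+1}F_R(x)\bigr),\qquad D:=d(p,T_wp).
\]
We have $\|x-\xi_w(p)\|\le\sqrt n\log(2W)=o(R)$. Since $\xi_w$ is nonexpansive, \eqref{eq:chain} gives
\begin{equation}\label{eq:D}
D\ge\|\xi_w(p)-F_R(\xi_w(p))\|\ge\|x-F_R(x)\|-o(R)\ge c_0(N+1)^{-\alpha}R-o(R).
\end{equation}
In particular $R=\mathcal O(D)$. Using \eqref{eq:chain} again,
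\begin{equation}\label{eq:y}
d(y,T_wp)\le\sigma'\|x-F_R(x)\|+o(R)\le(\sigma'+o(1))D .
\end{equation}
Choose, by a fixed rule, a point $q\in Z$ within distance $1/R$ of $[p,y]_t$. Both $y$ and $q$ are determined by $p$ and by the entries $w_i$ with $i\in I_{k+1}$.

We claim that $q$ and $v:=A_w(q)$ satisfy \eqref{eq:oracle}. By \eqref{eq:y}, $d(p,q)\le2tD$ for large $R$. The vector field $z\mapsto\gamma\mu\log_zp+\nu\log_zy$ vanishes at $[p,y]_t$. Since $\M$ has bounded curvature, the Hessian comparison theorem bounds its covariant derivative by $\mathcal O(D)$ on the unit ball about that point. Its value at $q$ is thus $o(D)$. By \eqref{eq:cos}, \eqref{eq:y} and the nonexpansiveness of $T_w$,
\begin{align*}
\|v-\gamma\mu\log_qp\|&\le\nu\,d(T_wq,y)+o(D)\le\nu\,(\sigma'+2t+o(1))\,D,\\
\|v\|&\ge\nu\,d(q,T_wq)-o(D)\ge\nu\,(1-4t-o(1))\,D .
\end{align*}
Our choice of $t$ gives $\sigma'+2t<\sigma(1-4t)$. Hence $\|v-\gamma\mu\log_qp\|\le\sigma\|v\|$ for large $R$. After squaring and dividing by $\gamma$, this reads
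\[
\|v\|^2-2\mu\langle v,\log_qp\rangle+\gamma\mu^2d^2(p,q)\le0,
\]
which is the inequality in \eqref{eq:oracle}.

Number the queries $p_0,\dots,p_{N-1}$, and call the output $p_N$. If $p_k$ is $k$-blind, the oracle for $A_w$ returns the pair just constructed. In all other cases it returns the exact proximal pair.

\medskip\noindent\textit{Step 4: counting.}
Fix the seed of the method and choose $w$ uniformly at random. Let $\mathcal E_k$ be the event that $k$ is the first index for which $p_k$ is not $k$-blind.

Condition on $(w_i)_{i\in I_k}$. On $\mathcal E_k$, each returned point $q_l$ with $l<k$ is then determined by $p_l$. By \eqref{eq:grid}, the vector returned with it takes one of at most $R^{C_2}$ values. So on $\mathcal E_k$ the point $p_k$ belongs to a set of at most $R^{C_2k}$ points that depends only on $(w_i)_{i\in I_k}$. By \eqref{eq:one}, each point of this set fails to be $k$-blind with conditional probability at most $n/W$. Therefore
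\[
\Pr(\mathcal E_0\cup\dots\cup\mathcal E_N)\le(N+1)\,n\,R^{C_2N}e^{-\sqrt R}\le\tfrac12
\]
once $R$ exceeds a threshold that does not depend on the method.

Averaging over the seed, we find $w$ for which $p_N$ is $N$-blind with probability at least $1/2$. In that case \eqref{eq:D} yields
\[
\|A_w(p_N)\|\ge\nu\,d(p_N,T_wp_N)-R^{-2}\ge\tfrac12\,\nu c_0(N+1)^{-\alpha}R .
\]
This proves (ii) with $c_1=\gamma tc_0/8$.
\end{proof}

\begin{corollary}\label{cor:lower}
For every $\sigma\in(0,1)$, we have $\beta^*(\sigma)\ge\pi/(2\arccos\sigma)$.
\end{corollary}

\begin{proof}
Suppose that a method has an exponent $\beta<\pi/(2\arccos\sigma)$. Choose $\alpha$ as in Theorem~\ref{thm:lower} with $\alpha\beta<1$. For $\epsilon=\frac12c_1\mu\bar RN^{-\alpha}$, the method succeeds with probability at least $2/3$ within $\mathcal O(N^{\alpha\beta})$ calls. For large $N$ this is fewer than $N$ calls, which contradicts the theorem.
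\end{proof}

Corollaries \ref{cor:upper} and \ref{cor:lower} together prove \eqref{eq:main}.

\begin{remark}
The $\mathcal O((\mu R/\epsilon)^2)$ bound of \cite{LSV} for the projection method uses the objective only through the inclusion $S^*\subset\mathcal S_{q,v}$. It therefore holds for monotone fields on surfaces and in constant curvature, for every $\sigma<1$. For $\sigma>1/\sqrt2$, Theorem~\ref{thm:lower} shows that no method has such a bound on SPD matrices. The same proof applies to products of hyperbolic planes, although the bound holds on each factor.
\end{remark}

\section{Conclusion}\label{sec:concl}

For monotone inclusions on Hadamard manifolds, convexity of the separating sets is needed neither for convergence under a fixed relative error nor for polynomial complexity. Its absence does have a cost. In Euclidean and hyperbolic spaces a quadratic bound holds for every tolerance, whereas on SPD matrices the optimal exponent tends to infinity as $\sigma\to1$.

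As $\sigma\to1$, our estimates place $\beta^*(\sigma)$ between constant multiples of $(1-\sigma)^{-1/2}$ and $(1-\sigma)^{-1}$, and its exact value remains open. The lower bound uses large matrices and distant solutions, so it does not exclude better rates with constants that depend on the dimension, or on the curvature and $R$. Its fields are not constructed as gradients, and it makes no claim about convex minimization.

\appendix
\section{A Contraction That Is Nearly Confined to a Chain of Subspaces}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Since $(1-\alpha)\pi/2<\arcsin\sigma$, we can fix $\chi\in(0,1)$ with
\[
\theta:=(2-\alpha-\chi)\pi/2<\arcsin\sigma .
\]
Fix $\sigma'\in(\sin\theta,\sigma)$ and put $h:=\frac12\cos(\chi\pi/2)$. None of these constants depends on $N$.

\medskip\noindent\textit{Symbols.}
Let $\rho:=1-1/N$. For $|z|=1$, write $1-\rho z=re^{i\varphi}$, where $1/N\le r\le2$ and $|\varphi|<\pi/2$. Define $\mathsf m(z):=r^\alpha e^{i\chi\varphi}$. The number
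\[
(1-\rho z)(1-\rho\bar z)^{\alpha-1}=r^\alpha e^{i(2-\alpha)\varphi}
\]
equals $\mathsf m(z)e^{i\psi}$ with $|\psi|\le\theta$, and for such $\psi$ we have $|1-e^{i\psi}\cos\theta|\le\sin\theta$. The Taylor series of $\zeta\mapsto(1-\rho\zeta)^{\alpha-1}\cos\theta$ converges uniformly on the closed unit disc. Hence some Taylor polynomial $Q$, of degree $K\ge N$, satisfies
\begin{equation}\label{eq:symbol}
|\mathsf m(z)-(1-\rho z)Q(\bar z)|\le\sigma'|\mathsf m(z)|\qquad(|z|=1).
\end{equation}
Since $hr^\alpha\le\cos(\chi\pi/2)\le\cos(\chi\varphi)$, we also have
\begin{equation}\label{eq:contr}
|1-h\,\mathsf m(z)|^2\le1-hr^\alpha\cos(\chi\pi/2)<1 .
\end{equation}

\medskip\noindent\textit{Matrices.}
Put $I_0:=\emptyset$ and $I_k:=\{-kK,\dots,k\}$ for $1\le k\le N$. Let $n=|I_N|$, and index the standard basis of $\R^n$ by $I_N$. Let $S$ be the cyclic shift, with $Se_i=e_{i+1}$ for $i<N$ and $Se_N=e_{-NK}$. Define
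\[
M:=\mathsf m(S),\qquad H:=(\mathrm{Id}-\rho S)\,Q(S^{-1}).
\]
These matrices are real, because $\mathsf m(\bar z)=\overline{\mathsf m(z)}$ and $Q$ has real coefficients. They are diagonal in a common unitary basis. So \eqref{eq:symbol} gives, for all $x$,
\begin{equation}\label{eq:MH}
\|(M-H)x\|\le\sigma'\|Mx\|,\qquad (1-\sigma')N^{-\alpha}\|x\|\le\|Hx\|\le2\|Mx\| .
\end{equation}
Moreover, $HV_k\subset V_{k+1}$ for $k<N$.

Let $b\in V_1$ be the positive multiple of $\sum_{i=0}^{N-1}e_{-i}$ with $\|b\|=(1-\sigma')N^{-\alpha}$. Put $x^*:=H^{-1}b$, so that $\|x^*\|\le1$. By \eqref{eq:contr}, the map
\[
F_0(x):=x-hM(x-x^*)
\]
is a strict contraction with fixed point $x^*$.

\medskip\noindent\textit{The two estimates.}
Let $k<N$ and $x\in V_k$. The point $x-h(Hx-b)$ lies in $V_{k+1}$. By \eqref{eq:MH}, its distance from $F_0(x)$ is
\[
h\|(M-H)(x-x^*)\|\le\sigma'\|x-F_0(x)\| .
\]
Next, the vector $u:=\sum_{i\in I_N}\rho^{-i}e_i$ is orthogonal to $(\mathrm{Id}-\rho S)e_i$ for all $i<N$, and hence to $Hx$. Since $\rho^N\ge1/4$, we have
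\[
\|u\|^2\le\frac{\rho^{-2N}}{1-\rho^2}\le16N,\qquad \langle u,b\rangle\ge\frac{\sqrt N\,\|b\|}4 .
\]
Thus $\|Hx-b\|\ge\|b\|/16$. By \eqref{eq:MH},
\[
\|x-F_0(x)\|\ge\tfrac h2\,\|Hx-b\|\ge c_0N^{-\alpha},\qquad c_0:=\frac{h(1-\sigma')}{32}.
\]
So $F_0$ satisfies \eqref{eq:chain}.

\medskip\noindent\textit{Bounded range.}
Take a closed ball centered at the origin that $F_0$ maps into itself. Let $\Pi$ be the projection onto it, and put $F:=F_0\circ\Pi$. This is a strict contraction with bounded range and fixed point $x^*$. We have $\Pi V_k\subset V_k$. Since $\Pi$ is nonexpansive and fixes $F(x)$, we also have $\|x-F(x)\|\ge\|\Pi x-F_0(\Pi x)\|$. The estimates for $F_0$ at $\Pi x$ therefore give \eqref{eq:chain} for $F$ at $x$.
\end{proof}

\end{document}
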